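# A Short Proof of the Error Bound for the Projection-based Partial QLP Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of the projection-based partial QLP (PbP-QLP) algorithm by Kaloorazi and Chen rests on one estimate. It is stated twice: for the low-rank approximation error, and for the trailing block of a triangular factor. We prove the error bound in a few lines, for all parameters and in a sharper form, by examining a single vector orthogonal to the computed basis. The trailing-block bound cannot be proved as stated, because it is false. The same argument gives a sharp replacement, which shows that the algorithm is rank-revealing. Apart from one boundary case, we also determine the gapped spectra for which power iteration eventually makes the original trailing-block bound true.

## I. Introduction

Low-rank approximation is a basic tool in signal processing and data analysis. The singular value decomposition (SVD) solves the problem optimally, and Stewart's pivoted QLP decomposition [2] comes close at lower cost. For large matrices, randomized methods [3], [4] save further work by factoring a small sample of the input.

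PbP-QLP, due to Kaloorazi and Chen [1], is a randomized method built from matrix products and unpivoted QR factorizations. From a matrix $\mathbf A$ it computes an orthonormal basis $\mathbf Q$ and a triangular factor $\mathbf R$ with trailing block $\mathbf R_{22}$. The central estimate of [1] appears there as Theorem 4,

$$
\|(\mathbf I-\mathbf Q\mathbf Q^T)\mathbf A\|\le\sigma_{k+1}+\frac{\sigma_1t}{\sqrt{1+t^2}},\tag{1}
$$

and as Theorem 1,

$$
\|\mathbf R_{22}\|\le\sigma_{k+1}+\frac{\sigma_1t}{\sqrt{1+t^2}}.\tag{2}
$$

The quantity $t$ is defined in (3) below. Both statements are derived from one long computation with block matrices. Our aim is to remove that computation.

### A. Our Contributions

We prove (1) at full strength, with a smaller right-hand side that is attained (Theorem 1). The proof, in Appendix A, consists of one linear equation and one chain of scalar inequalities. It needs no auxiliary factorization, formula for a projector, semidefinite ordering or earlier error bound.

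We do not prove (2) as stated: it fails with probability one for a $3\times3$ matrix (Example 1). We prove that it holds, again in a sharper form, when $t$ is computed from the first $k$ columns of the random matrix (Theorem 3). We also find when the uncorrected bound holds for many power iterations (Theorem 4). Bounds on singular values and high-probability bounds follow from the same argument.

### B. Notation

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\mathcal R(\cdot)$ is the range, and $\dagger$ marks the pseudoinverse. Let $\mathbf A\in\mathbb R^{n_1\times n_2}$, with $n_1\ge n_2$, have thin SVD $\mathbf U\mathbf\Sigma\mathbf V^T$ and singular values $\sigma_1\ge\dots\ge\sigma_{n_2}$. The first $i$ columns of $\mathbf U$ and $\mathbf V$ form $\mathbf U_i$ and $\mathbf V_i$. We set $\sigma_{n_2+1}=0$, and empty matrices have norm zero.

The integers $k\ge1$ and $p,q\ge0$ satisfy $k+p\le d\le n_2$ and $\sigma_k>0$. Put $r=d-p$ and $m=2q+2$. For a test matrix $\mathbf\Phi\in\mathbb R^{n_1\times d}$, let $\mathbf\Phi_1$ be the first $r$ rows of $\mathbf U^T\mathbf\Phi$ and $\mathbf\Phi_2$ the other rows. As in [1], we assume that $\mathbf\Phi_1$ has full row rank, which holds almost surely for Gaussian $\mathbf\Phi$. Define

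$$
\tau=\|\mathbf\Phi_2\|\,\|\mathbf\Phi_1^\dagger\|,\qquad
\delta_i=\frac{\sigma_{r+1}}{\sigma_i},\qquad
t=\delta_k^{\,m}\tau.\tag{3}
$$

Section II compares earlier proofs, and Section III recalls the algorithm. The results are in Section IV, examples in Section V, and conclusions in Section VI. The appendices contain the proofs.

## II. Related Works

Bounds such as (1) have roots in both the deterministic and the randomized literature.

### A. Deterministic Methods

The classical analysis of subspace iteration [5, Ch. 14], [6, Ch. 5] constructs, for each dominant direction, a nearby vector in the computed subspace. Hardt and Price [7] likewise track the tangent of the largest canonical angle. This is the shortest earlier route to (1) that we know. One builds the nearby vectors, deduces an angle bound, converts it into a bound on a projection, and then splits $\mathbf A$ into two parts and applies the triangle inequality.

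We work in the orthogonal complement of the computed subspace, where the error is attained. Nothing then has to be constructed or converted, and the loss from the triangle inequality disappears. The idea of bounding the leading part of a null vector by its tail is borrowed from recovery theory, where it appears as the null space property [8].

### B. Randomized Methods

Halko, Martinsson and Tropp [3, Theorem 9.1] bound the error through an explicit projector and semidefinite block inequalities. Gu [4] introduces the parameter $p$, a change of basis and an auxiliary QR factorization, and [1] follows his method. Saibaba [10] uses projectors to bound all canonical angles. The angle estimate inside our proof is therefore known, and our contribution to (1) is the direct derivation.

Later treatments shorten the analysis of [3] with Schur complements [11] or parallel sums [12]. The least-squares argument of Boutsidis, Drineas and Magdon-Ismail [13] is also short. Here it gives the bound $(\sigma_{k+1}^2+\sigma_k^2t^2)^{1/2}$, which does not imply (1): take $\sigma_1=\sigma_k=t=1$ and $\sigma_{k+1}$ small. Wang and Townsend [14] obtain the exact distribution of the largest angle for Gaussian samples, using hypergeometric functions of matrix argument.

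Closest in spirit to our proof is the work of Hinrichs et al. [9]. They bound the intersection of an ellipsoid with the kernel of a random matrix by separating leading and trailing coordinates (their Proposition 10).

Rank revelation by randomized unpivoted QR is studied in [15], and a later QLP variant is given in [17]. The nesting property used in Section III was observed for the PowerURV algorithm by Gopal and Martinsson [16].

## III. Projection-based Partial QLP

### A. Computation

Arithmetic is exact throughout. As in [1], every orthonormalization is a thin unpivoted QR factorization.

1. Orthonormalize $\mathbf A^T\mathbf\Phi$ to obtain $\bar{\mathbf P}$.
2. Update $\bar{\mathbf P}$ a total of $q$ times: multiply by $\mathbf A$, orthonormalize, multiply by $\mathbf A^T$, and orthonormalize.
3. Factor $\mathbf D=\mathbf A\bar{\mathbf P}$ as $\mathbf Q\mathbf R$.
4. Factor $\mathbf R^T$ as $\widetilde{\mathbf P}\mathbf L^T$, and put $\mathbf P=\bar{\mathbf P}\widetilde{\mathbf P}$.

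The output $\mathbf Q\mathbf L\mathbf P^T=\mathbf D\bar{\mathbf P}^T$ has the same nonzero singular values as $\mathbf D$. We partition the factors after index $k$:

$$
\mathbf Q=[\mathbf Q_1\ \ \mathbf Q_2],\qquad
\mathbf R=\begin{bmatrix}\mathbf R_{11}&\mathbf R_{12}\\ \mathbf 0&\mathbf R_{22}\end{bmatrix},\qquad
\mathbf L=\begin{bmatrix}\mathbf L_{11}&\mathbf 0\\ \mathbf L_{21}&\mathbf L_{22}\end{bmatrix}.
$$

### B. Two Properties of the Factors

Let $\mathbf T$ be the product of the triangular factors from Steps 1 and 2. Then $(\mathbf A^T\mathbf A)^q\mathbf A^T\mathbf\Phi=\bar{\mathbf P}\mathbf T$, whatever the rank of $\mathbf A$. In terms of the SVD,

$$
\mathbf V\mathbf\Sigma^{m-1}\mathbf U^T\mathbf\Phi=\bar{\mathbf P}\mathbf T,\qquad
\mathbf U\mathbf\Sigma^{m}\mathbf U^T\mathbf\Phi=\mathbf Q\mathbf R\mathbf T.\tag{4}
$$

The factors are also *nested*. An unpivoted QR factorization restricts to a QR factorization of the first $k$ columns. Hence $\mathbf Q_1$ and $\mathbf R_{11}$ are the result of Steps 1–3 run on the first $k$ columns of $\mathbf\Phi$ alone.

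## IV. Theoretical Analysis

We begin with the approximation error, since the other results build on it.

### A. Low-Rank Approximation

**Theorem 1.** *In the setting of Section I-B, the basis computed by PbP-QLP satisfies*

$$
\|(\mathbf I-\mathbf Q\mathbf Q^T)\mathbf A\|
\le\sqrt{\frac{\sigma_{k+1}^2+\sigma_1^2t^2}{1+t^2}}
\le\sigma_{k+1}+\frac{\sigma_1t}{\sqrt{1+t^2}}.\tag{5}
$$

*Proof.* See Appendix A.

**Remark 1.** The outer inequality is (1), for every admissible $k$, $d$, $p$ and $q$. No spectral gap is assumed. The first inequality is an equality in Example 3.

### B. Estimated Singular Values

**Theorem 2.** *Let $i\le r$ and $\sigma_i>0$, and put $s_i=\delta_i^{\,m-1}\tau$. Then*

$$
\|\mathbf D^T\mathbf y\|^2\ge\frac{\|\mathbf A^T\mathbf y\|^2}{1+s_i^2}
\quad\text{for all }\mathbf y\in\mathcal R(\mathbf U_i),\tag{6}
$$

*and consequently*

$$
\sigma_i\ge\sigma_i(\mathbf D)\ge\frac{\sigma_i}{\sqrt{1+\delta_i^{4q+2}\tau^2}}.\tag{7}
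$$

*Proof.* See Appendix B.

**Remark 2.** Inequality (7) is Gu's bound [4, Theorem 4.3] applied to $\mathbf A^T$. Theorem 5 of [1] states it with the exponent $4q+4$, which Example 3 rules out.

### C. Rank-Revealing Property

Split the first $k$ columns of $\mathbf U^T\mathbf\Phi$ into their top $k\times k$ block $\mathbf\Phi_{11}$ and the remainder $\mathbf\Phi_{21}$. For the run on these columns alone, the quantities in (3) become

$$
\tau_0=\|\mathbf\Phi_{21}\|\,\|\mathbf\Phi_{11}^{-1}\|,\qquad
\gamma=\frac{\sigma_{k+1}}{\sigma_k},\qquad
t_0=\gamma^m\tau_0.
$$

**Theorem 3.** *Let $k<d$ and let $\mathbf\Phi_{11}$ be nonsingular. Then*

$$
\|\mathbf L_{22}\|\le\|\mathbf R_{22}\|\le\sqrt{\frac{\sigma_{k+1}^2+\sigma_1^2t_0^2}{1+t_0^2}},\tag{8}
$$

$$
\sigma_k\ge\sigma_k(\mathbf L_{11})\ge\sigma_k(\mathbf R_{11})\ge\frac{\sigma_k}{\sqrt{1+\gamma^{4q+2}\tau_0^2}}.\tag{9}
$$

*In particular, (2) holds with $t_0$ in place of $t$.*

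*Proof.* See Appendix C.

**Remark 3.** Appendix A of [1] multiplies the sample on the right by a nonsingular matrix and takes a new QR factorization, with basis $\mathbf Q'$. This preserves the range of the whole sample. The argument then treats the first $k$ columns of $\mathbf Q'$ as a basis for $\mathcal R(\mathbf Q_1)$, which in general they are not. By nesting, the last $d-k$ columns of $\mathbf\Phi$ cannot improve $\mathbf Q_1$. The derivation of (1) in [1] uses the same step, so Theorem 1 also repairs that proof.

The next theorem shows how much of the uncorrected bound survives.

**Theorem 4.** *Let $k<d$ and $0<\gamma<1$. Draw a standard Gaussian $\mathbf\Phi$ and keep it fixed as $q$ varies. Almost surely:*

*(a) if $\delta_k>\gamma^2$, then (2) holds for all sufficiently large $q$;*

*(b) if $\delta_k<\gamma^2$, then (2) fails for all sufficiently large $q$, and for every $q$ if $\delta_k=0$.*

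*Proof.* See Appendix D.

**Remark 4.** Case (a) includes the choice $p=d-k$, for which $\delta_k=\gamma$. Case (b) includes the test spectrum $\sigma_i=e^{-i/6}$ of [1] whenever $d-p\ge k+2$. We make no claim when $\delta_k=\gamma^2$.

### D. High-Probability Error Bounds

For $0<\Upsilon<1$, define

$$
C_{d,p}=\frac{e\sqrt d}{p+1}\Big(\frac2\Upsilon\Big)^{\frac1{p+1}}
\Big(\sqrt{n_2-d+p}+\sqrt d+\sqrt{2\log(2/\Upsilon)}\Big).
$$

**Theorem 5.** *Let $\mathbf\Phi$ be standard Gaussian. With probability at least $1-\Upsilon$, the bounds (5) and (7) hold with $C_{d,p}$ in place of $\tau$, and in particular*

$$
\|(\mathbf I-\mathbf Q\mathbf Q^T)\mathbf A\|\le\sigma_{k+1}+\delta_k^{2q+2}\sigma_1C_{d,p}.\tag{10}
$$

*If $k<d$, then with probability at least $1-\Upsilon$ the bounds (8) and (9) hold with $C_{k,0}$ in place of $\tau_0$.*

*Proof.* See Appendix E.

**Remark 5.** Inequality (10) is the error bound in Theorem 8 of [1], with the same constant. The bound on $\mathbf R_{22}$ in that theorem is refuted by Example 2.

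## V. Examples

Each example can be checked by hand. In all of them, $p=0$.

**Example 1 (failure of (2)).** Let $\mathbf A=\operatorname{diag}(2,1,0)$, $k=1$ and $d=2$. Then $t=0$, so (2) asserts that $|R_{22}|\le1$.

For Gaussian $\mathbf\Phi$, the columns of $\bar{\mathbf P}$ almost surely span the first two coordinate directions. Thus $\mathbf R$ has singular values $2$ and $1$, and $|R_{11}R_{22}|=2$. If $\bar{\mathbf p}_1$ is the first column of $\bar{\mathbf P}$, then

$$
|R_{22}|=\frac{2}{\|\mathbf A\bar{\mathbf p}_1\|}>1\quad\text{unless }\bar{\mathbf p}_1=\pm\mathbf e_1.
$$

The exceptional event has probability zero for every $q$.

For $q=0$, no other rule for choosing an orthonormal basis from $\mathbf A^T\mathbf\Phi$ can rescue (2). Such a rule would need $\bar{\mathbf p}_1=\pm\mathbf e_1$ almost surely for this matrix, and $\bar{\mathbf p}_1=\pm\mathbf e_2$ almost surely for $\operatorname{diag}(1,2,0)$. That is impossible, since the two distributions of $\mathbf A^T\mathbf\Phi$ have the same null sets.

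**Example 2 (failure with a large gap).** Let $\mathbf A=\operatorname{diag}(2,1,\varepsilon,0)$ with $0<\varepsilon<1$, and let $k=2$ and $d=3$. Theorem 8 of [1] asserts that

$$
\|\mathbf R_{22}\|\le\sigma_k+\delta_k^{2q+2}\sigma_1C_{d,p}=1
$$

with probability at least $1-\Upsilon$. For $\mathbf\Phi=[\mathbf e_2\ \mathbf e_3\ \mathbf e_1]$, we get $\mathbf R=\operatorname{diag}(1,\varepsilon,2)$ up to signs, so $\|\mathbf R_{22}\|=2$. QR factors are continuous, up to signs, at matrices of full column rank. Hence $\|\mathbf R_{22}\|>1$ on an open set of test matrices. The assertion fails whenever $\Upsilon$ is below the Gaussian measure of this set.

**Example 3 (sharpness).** Let $\mathbf A=\operatorname{diag}(1,\gamma)$ with $0<\gamma<1$, let $k=d=1$, and let $\mathbf\Phi=(1,\tau)^T$. Then $\mathbf Q$ is parallel to $(1,t)^T$, and

$$
\|(\mathbf I-\mathbf Q\mathbf Q^T)\mathbf A\|^2=\frac{\gamma^2+t^2}{1+t^2}.
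$$

So the first inequality in (5) is an equality. If we append an independent second column to $\mathbf\Phi$, then $\bar{\mathbf P}$ is square and $|R_{22}|^2$ equals this same number. The bound on $\mathbf R_{22}$ in (8) is therefore attained too.

Finally, take $d=1$, $q=0$, $\gamma=1/2$ and $\tau=1$. Then $\sigma_1(\mathbf D)^2=17/20$, whereas the exponent $4q+4$ in (7) would give the lower bound $16/17$.

## VI. Conclusion

A vector orthogonal to the PbP-QLP basis satisfies a linear equation that bounds its dominant coordinates by its trailing ones. This observation proves the error bound of [1] in a sharp form. Applied to the right basis, it bounds the singular values. Applied to the first $k$ sample columns, it gives a correct rank-revealing theorem in place of the false bound (2).

## Appendix A: Proof of Theorem 1

If $\mathbf Q$ is square, the error is zero. Otherwise it equals $\|\mathbf A^T\mathbf y\|$ for some unit vector $\mathbf y$ with $\mathbf Q^T\mathbf y=\mathbf 0$. Let the first $k$ entries of $\mathbf U^T\mathbf y$ have norm $\sin\theta$, where $0\le\theta\le\pi/2$. The other entries then have norm at most $\cos\theta$.

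Split $\mathbf\Sigma^m\mathbf U^T\mathbf y$ into its first $r$ entries $\mathbf x_1$ and the rest $\mathbf x_2$. By (4) and $\mathbf Q^T\mathbf y=\mathbf 0$,

$$
\mathbf\Phi_1^T\mathbf x_1+\mathbf\Phi_2^T\mathbf x_2=\mathbf 0.
$$

Full row rank of $\mathbf\Phi_1$ gives $\|\mathbf x_1\|\le\|\mathbf\Phi_1^\dagger\|\,\|\mathbf\Phi_1^T\mathbf x_1\|$. Since $k\le r$, we obtain

$$
\sigma_k^m\sin\theta\le\|\mathbf x_1\|\le\tau\|\mathbf x_2\|\le\tau\sigma_{r+1}^m\cos\theta,
\qquad\text{so}\qquad
\sin^2\theta\le\frac{t^2}{1+t^2}.\tag{11}
$$

Because $\sigma_1\ge\sigma_{k+1}$, it follows that

$$
\|\mathbf A^T\mathbf y\|^2\le\sigma_1^2\sin^2\theta+\sigma_{k+1}^2\cos^2\theta
\le\frac{\sigma_1^2t^2+\sigma_{k+1}^2}{1+t^2}.
$$

The second inequality in (5) follows from $\sqrt{a^2+b^2}\le a+b$ for $a,b\ge0$. $\square$

## Appendix B: Proof of Theorem 2

Repeat the derivation of (11) with the first identity in (4). The blocks $\mathbf\Phi_1$ and $\mathbf\Phi_2$ stay the same, while $\mathbf V,\bar{\mathbf P},m-1,i$ take the places of $\mathbf U,\mathbf Q,m,k$. We find that every unit vector $\mathbf v$ with $\bar{\mathbf P}^T\mathbf v=\mathbf 0$ satisfies $\|\mathbf V_i^T\mathbf v\|^2\le s_i^2/(1+s_i^2)$. Equivalently,

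$$
\|(\mathbf I-\bar{\mathbf P}\bar{\mathbf P}^T)\mathbf V_i\|^2\le\frac{s_i^2}{1+s_i^2}.
$$

By Pythagoras' theorem, $\|\bar{\mathbf P}^T\mathbf x\|^2\ge\|\mathbf x\|^2/(1+s_i^2)$ for all $\mathbf x\in\mathcal R(\mathbf V_i)$. Taking $\mathbf x=\mathbf A^T\mathbf y$ gives (6).

On the $i$-dimensional space $\mathcal R(\mathbf U_i)$ we have $\|\mathbf A^T\mathbf y\|\ge\sigma_i\|\mathbf y\|$. Also, $\|\mathbf D^T\mathbf y\|\le\|\mathbf A^T\mathbf y\|$ for every $\mathbf y$. The max–min characterization of singular values now gives both sides of (7). $\square$

## Appendix C: Proof of Theorem 3

From $\mathbf A\bar{\mathbf P}=\mathbf Q\mathbf R$ we have

$$
(\mathbf I-\mathbf Q_1\mathbf Q_1^T)\mathbf A\bar{\mathbf P}=\mathbf Q_2[\mathbf 0\ \ \mathbf R_{22}],\tag{12}
$$

so $\|\mathbf R_{22}\|\le\|(\mathbf I-\mathbf Q_1\mathbf Q_1^T)\mathbf A\|$. Apply Theorems 1 and 2 to the run on the first $k$ columns of $\mathbf\Phi$, with $d=k$ and $p=0$. By nesting, its factors are $\mathbf Q_1$ and $\mathbf R_{11}$. This gives the last inequality in each of (8) and (9).

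Since $\mathbf L=\mathbf R\widetilde{\mathbf P}$ with $\widetilde{\mathbf P}$ orthogonal, corresponding block rows of $\mathbf L$ and $\mathbf R$ have the same singular values. Therefore

$$
\|\mathbf L_{22}\|\le\|[\mathbf L_{21}\ \ \mathbf L_{22}]\|=\|\mathbf R_{22}\|,
$$

$$
\sigma_k(\mathbf R_{11})\le\sigma_k([\mathbf R_{11}\ \ \mathbf R_{12}])=\sigma_k(\mathbf L_{11})\le\sigma_k(\mathbf D)\le\sigma_k.\qquad\square
$$

## Appendix D: Proof of Theorem 4

(a) Here $\delta_k>0$, so $r<n_2$. Almost surely $\tau>0$ and $\mathbf\Phi_{11}$ is nonsingular. By (8),

$$
\|\mathbf R_{22}\|\le\sqrt{\sigma_{k+1}^2+\sigma_1^2t_0^2}
\le\sigma_{k+1}+\frac{\sigma_1^2\tau_0^2}{2\sigma_{k+1}}\,\gamma^{2m}.
$$

As $t\le\tau$, the right-hand side of (2) is at least $\sigma_{k+1}+\sigma_1\tau\delta_k^m/\sqrt{1+\tau^2}$. For large $m$ this is the larger number, because $\delta_k>\gamma^2$.

(b) Here $\delta_k<\gamma$, so $r\ge k+1$. Let $\mathbf G$ be the leading $(k+1)\times k$ block of $\mathbf U^T\mathbf\Phi$, and choose a unit vector $\mathbf w$ with $\mathbf G^T\mathbf w=\mathbf 0$. Almost surely every $k\times k$ submatrix of $\mathbf G$ is nonsingular, and then $w_k\ne0$. Define

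$$
\mathbf S=\operatorname{diag}(\sigma_1,\dots,\sigma_{k+1}),\qquad
\mathbf z=\frac{\mathbf S^{-m}\mathbf w}{\|\mathbf S^{-m}\mathbf w\|},\qquad
\mathbf y=\mathbf U_{k+1}\mathbf z.
$$

The unit vector $\mathbf y$ is orthogonal to the first $k$ columns of $\mathbf U\mathbf\Sigma^m\mathbf U^T\mathbf\Phi$. These columns are independent, and $\mathbf R\mathbf T$ in (4) is upper triangular, so they span $\mathcal R(\mathbf Q_1)$. Hence $\mathbf Q_1^T\mathbf y=\mathbf 0$, and (12) gives $\|\mathbf R_{22}\|\ge\|\mathbf D^T\mathbf y\|$.

Since $\|\mathbf S^{-m}\mathbf w\|\le\sigma_{k+1}^{-m}$, we have $|z_k|\ge\gamma^m|w_k|$. Thus

$$
\|\mathbf A^T\mathbf y\|^2=\sum_{j\le k+1}\sigma_j^2z_j^2\ge\sigma_{k+1}^2+c\gamma^{2m},
\qquad c=(\sigma_k^2-\sigma_{k+1}^2)w_k^2>0,
$$

where $c$ does not depend on $q$. Applying (6) with $i=k+1$ and $\delta_{k+1}=\delta_k/\gamma$ yields

$$
\|\mathbf R_{22}\|^2\ge\frac{\sigma_{k+1}^2+c\gamma^{2m}}{1+\tau^2(\delta_k/\gamma)^{2m-2}}.\tag{13}
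$$

Because $\delta_k/\gamma<\gamma$, the right-hand side of (13) is $\sigma_{k+1}^2+(c-o(1))\gamma^{2m}$ as $m\to\infty$. The square of the right-hand side of (2) is $\sigma_{k+1}^2+O(\delta_k^m)=\sigma_{k+1}^2+o(\gamma^{2m})$. So (2) fails for all large $q$.

If $\delta_k=0$, then (2) reads $\|\mathbf R_{22}\|\le\sigma_{k+1}$, which contradicts (13) for every $q$. $\square$

## Appendix E: Proof of Theorem 5

We use the following fact about Gaussian matrices [4, Theorem 5.8 and its proof], which [1] also uses. If $\mathbf G_1\in\mathbb R^{(d-p)\times d}$ and $\mathbf G_2\in\mathbb R^{(n_2-d+p)\times d}$ are independent and standard Gaussian, then

$$
\mathbb P\{\|\mathbf G_2\|\,\|\mathbf G_1^\dagger\|>C_{d,p}\}\le\Upsilon.
$$

The matrix $\mathbf U^T\mathbf\Phi$ is standard Gaussian. Hence each of the events $\tau\le C_{d,p}$ and $\tau_0\le C_{k,0}$ has probability at least $1-\Upsilon$. The bounds (5) and (7)–(9) only weaken when $\tau$ or $\tau_0$ increases, so the constants may be substituted. Dropping the denominator in the last expression of (5) gives (10). $\square$
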